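# Universal Learning at the Square-Root Rate in All Environments of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how fast a universal agent can learn in reactive environments with finite-dimensional memory. We give one algorithm that (a) knows only its actions, observations and rewards, (b) acts on a single trajectory without resets, and (c) has regret $O(\sqrt T\ln^4T)$ in every environment whose Hankel matrix has finite rank. This covers all finite POMDPs, all finite-dimensional predictive state representations, and all environments with finite-dimensional quantum memory. Regret is measured against the best average reward that remains attainable after every history, which is the optimal average reward if there are no traps. Nothing is assumed about mixing, observability, communication or a Bellman equation. In each such environment the running time is polynomial in $T$. No agent attains a prescribed rate $o(\sqrt T)$ in all of them. The constant must depend on the environment: for rank $d$ and bounded bias span, the worst-case regret is at least $T^{1-O(1/d)}$.

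**Keywords.** Universal learning, reactive environments, partial observation, predictive states, average reward, regret.

## 1 Introduction

A universal learner should become optimal in every environment of a large class, with constants that depend on the environment and a rate that does not. This is hard when the environment reacts to the learner. Following de Farias and Megiddo [10], Poland and Hutter [19] hand control to experts for growing periods. They compete with every computable strategy at rate $T^{-1/10}$, improvable to $T^{-1/3+\varepsilon}$. Their experts are evaluated on the learner's own trajectory. For a partially observable Markov decision process (POMDP), they deduce true optimality if some strategy reaches an ideal state sequence in a fixed number of steps. Asymptotic optimality is also known for connected POMDPs [9] and for countable classes of value-stable environments [23].

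The published regret bounds for POMDPs without resets need further assumptions. Azizzadenesheli et al. [5] compete only with memoryless policies. Against the optimal policy, regret $\tilde O(T^{2/3})$ was obtained in [14, 25]. Russo, Metelli and Restelli reached $\tilde O(\sqrt T)$ under observability and ergodicity conditions [21, 22].

Environments of finite rank [13, 16] form a strictly larger class. They need not have any representation by finitely many hidden states. Sample-efficient learning has been established for them in the episodic setting, under regularity conditions [17, 26].

We show that finite rank alone suffices for regret $O(\sqrt T\ln^4T)$ on a single trajectory (Theorem 10). The main step concerns a known environment. Every finite-dimensional system without traps has a controller whose expected $n$-step reward is within $O(\ln^2n)$ of $n$ times the optimal gain, *whatever the state and whatever the controller's memory* (Theorem 5). Such a controller can be interrupted cheaply. Under a wrong model, its loss is bilinear in the model error and the true state. With about $\sqrt T$ exploratory steps we estimate both factors to accuracy $T^{-1/4}$, and only the product of the two errors matters.

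Section 2 describes the setting and the algorithm. Section 3 constructs the controllers, and Section 4 bounds the regret. Section 5 contains applications and lower bounds, and Section 6 discusses limitations.

## 2 The master algorithm

**Setup.** We are given finite sets $A$ of actions and $O$ of observations, and a rational reward function $r:O\to[0,1]$. Words are finite sequences of letters $z=(a,o)$. An *environment* is a function $p\ge0$ on words with $p(\emptyset)=1$ and $\sum_op(w(a,o))=p(w)$ for all $w,a$. Thus $p(w)$ is the probability of the observations in $w$ when its actions are played. The *rank* of $p$ is the rank of the infinite Hankel matrix $(p(uv))_{u,v}$.

A *history* is a word $w$ with $p(w)>0$. Let $V_n(w)$ be the largest expected reward that any strategy can collect in the $n$ steps after $w$. Put
$$g(w)=\limsup_n\frac{V_n(w)}n,\qquad g_*=\inf_{w:\,p(w)>0}g(w),\qquad R_T=Tg_*-\sum_{t=1}^Tr(o_t).$$
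We call $R_T$ the regret. The environment is *forgiving* if $g_*=g(\emptyset)$. In that case no strategy, computable or not, has an expected long-run average reward above $g_*$.

**Exploration.** A *random step* plays a uniformly random action. A *$j$-shuffle* consists of $1+\mathrm{Bin}(j,\frac12)$ random steps, whose number and outcomes are then forgotten. Random walks serve as approximate resets in [9] as well.

A *basis* of size $s$ is a pair $(\mathcal U,\mathcal V)$ of lists of $s$ words, where $\mathcal V$ starts with the empty word. We enumerate all bases so that the $j$th has size and word lengths at most $j$. From word frequencies $\hat y$ we form, as in spectral learning [12],
$$\hat H=(\hat y(uv))_{u\in\mathcal U,v\in\mathcal V},\qquad \hat H_z=(\hat y(uzv))_{u\in\mathcal U,v\in\mathcal V},\qquad\hat\theta_z=|A|\,\hat H^{-1}\hat H_z. \tag{1}$$

**Certificates.** A *model* is any family $\theta=(\theta_z)$ of real $s\times s$ matrices. It has $q=s^2|A||O|$ entries and need not define probabilities. Let $e$ be the first unit column vector.

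A *certificate* for the model $\theta$ and the gain $\gamma$, with bound $B$ and tolerance $\eta$, is a nonempty set $Y\subset[-B,B]^s$ with the following data. Each $h\in Y$ has a distribution $\pi_h$ on $A$ and successors $h_{a,o}\in Y$ such that
$$\|h+\gamma e-\Gamma(\theta,h)\|_\infty\le\eta,\qquad\text{where}\quad\Gamma(\theta,h)=\sum_a\pi_h(a)\sum_o\theta_{a,o}\big(r(o)e+h_{a,o}\big). \tag{2}$$
A certificate is also a controller with memory $h$. Its elements are value vectors in the sense of [24], and they form a self-generating set in the sense of [1]. With the certificate fixed, $\Gamma$ is linear in $\theta$.

**Probes.** The algorithm "Certify and Probe" (CaP, Figs. 1 and 2) runs the certificate with the largest gain until the rewards refute it. Occasionally it makes a *probe*, which consists of $1+\max_{v\in\mathcal V}|v|$ random steps. The result of a probe is the row vector $\hat\beta\in\{0,1\}^{\mathcal V}$ indicating the words $v$ with which the probe begins. Probes allow the refutation of one model to eliminate others.

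In epoch $\lambda$ we put $\ell=2^\lambda$ and $B=\lambda^3$. The *grid* consists of the integer multiples of $\ell^{-2}$. The confidence width is
$$\omega_n=c_0\,qB\big(\sqrt{n\lambda}+\lambda\sqrt\ell\big),$$
where $c_0\ge2$ is an absolute constant fixed in Lemma 8.

> For $\lambda=1,2,\dots$, run the following for exactly $\ell^2$ steps. If a required choice is impossible, finish the epoch with random steps.
>
> 1. Perform an $\ell$-shuffle.
> 2. Take $\lambda^2\ell+3\lambda$ random steps. Let $\hat y(w)$ be the fraction of the first $\lambda^2\ell$ positions at which $w$ begins.
> 3. Among the first $\lfloor\sqrt\lambda\rfloor$ bases, keep those with $|\det\hat H|\ge1/\lambda$, and select the earliest of largest size. Let $\Theta$ be the set of grid models with $\|\theta-\hat\theta\|_\infty\le\ell^{-1/2}$.
> 4. Run phases (Fig. 2) one after another.

**Fig. 1.** The algorithm CaP.

> Choose $\theta\in\Theta$ and a grid number $\gamma\in[0,1]$ that have a certificate with bound $B$, tolerance $1/\ell$, and all vectors and probabilities on the grid. Take $\gamma$ as large as possible, and pick any $h_1\in Y$.
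>
> For moves $n=1,2,\dots$:
>
> - With probability $1/\ell$, make a probe with result $\hat\beta_n$, and set $\rho_n=0$, $h_{n+1}=h_n$.
> - Otherwise play $a\sim\pi_{h_n}$, observe $o$, and set $\rho_n=r(o)$, $h_{n+1}=(h_n)_{a,o}$.
> - Put $G_n=\sum_{i\le n}(\gamma-\rho_i)$ and $\hat D_n(\theta')=G_n+\ell\sum_{\text{probes }i\le n}\hat\beta_i\,\Gamma(\theta'-\theta,h_i)$.
> - If $G_n\ge7q\omega_n$, delete from $\Theta$ all $\theta'$ with $|\hat D_n(\theta')|>2\omega_n$, and end the phase.

**Fig. 2.** One phase of CaP.

## 3 Analysis for a known environment

We first show that good certificates exist. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive, depend only on the environment, and may change from line to line.

A *system* consists of:

- a finite-dimensional space $E$ of row vectors and a linear functional $\mathbf 1$;
- a compact convex set $K\subset\{b:b\mathbf 1=1\}$ of *states* that spans $E$;
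- linear maps $M_z$ that preserve the cone generated by $K$ and satisfy $\sum_oM_{a,o}\mathbf 1=\mathbf 1$ for every $a$.

In state $b$, action $a$ yields $o$ with probability $bM_{a,o}\mathbf 1$, and the new state is $bM_{a,o}/(bM_{a,o}\mathbf 1)$. Write $v\le v'$ if $v'-v$ lies in the cone. The norm
$$\|v\|=\min\{v^+\mathbf 1+v^-\mathbf 1:\ v=v^+-v^-,\ v^\pm\ge0\}$$
satisfies
$$|v\mathbf 1|\le\|v\|,\qquad\sum_o\|vM_{a,o}\|\le\|v\|. \tag{3}$$
Under a fixed strategy, the expectation of a function bounded by $n$ is linear in the initial state, and hence $n$-Lipschitz. In particular the optimal $n$-step reward $V_n(b)$ is $n$-Lipschitz.

Let $P=|A|^{-1}\sum_zM_z$, and call a state *invariant* if $bP=b$. A $j$-shuffle acts as $P(\frac{I+P}2)^j$. By (3), the eigenvalue 1 of $\frac{I+P}2$ is semisimple, and its other eigenvalues have modulus below 1. So a $j$-shuffle brings every state within $Ce^{-cj}$ of an invariant state.

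The system is *communicating* if it has exactly one invariant state $\mu$, and $\mu$ lies in the relative interior of $K$. We assume this for the rest of the section. Then every state $\nu$ close enough to $\mu$ satisfies $\nu\ge cb$ for all $b\in K$. The *gain* $g=\lim_n\max_bV_n(b)/n$ exists by subadditivity. The *excess* is $S_t=\sum_{i\le t}(r(o_i)-g)$.

The argument runs as follows:
$$\text{optimal stationary play}\ \Rightarrow\ \text{forgetting}\ \Rightarrow\ \text{small excess}\ \Rightarrow\ \text{certificate}.$$

**Lemma 1.** [Excess from $\mu$] *For $n\ge2$, every strategy and every stopping time $\tau\le n$ satisfy $\mathbf E_\mu S_\tau\le C\ln n$.*

*Proof.* Take $j=O(\ln n)$ such that a $j$-shuffle ends within $1/n$ of $\mu$. Alternate such shuffles with fresh runs of the strategy up to $\tau$. A cycle has length at most $L=n+j+1$. Given the past, its expected excess is at least $\kappa=\mathbf E_\mu S_\tau-j-2$. If $\kappa>0$, summing over the cycles begun before time $t$ gives $\mathbf ES_t\ge\kappa t/L-L$. This contradicts the definition of $g$. □

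We describe stationary play by occupation measures, as in [20]. We enrich them by a subspace of state errors that never affect the observations. Let $E_0=\{v:v\mathbf 1=0\}$. Let $X_k$ be the compact space of pairs $x=(b,N)$, where $b\in K$ and $N$ is a $k$-dimensional subspace of $E_0$. A *$k$-flow* is a probability law of $(x,a,o,x')\in X_k\times A\times O\times X_k$ such that

- (F1) $x$ and $x'=(b',N')$ have the same law $Q$;
- (F2) given $(x,a)$, the observation $o$ has probability $bM_{a,o}\mathbf 1$;
- (F3) almost surely, $bM_{a,o}=(bM_{a,o}\mathbf 1)\,b'$ and $NM_{a,o}\subset N'$.

Its *value* is $\mathbf E\,r(o)$. Condition (F2) says that $\mathbf E[f(x,a)(1_{o=o'}-bM_{a,o'}\mathbf 1)]=0$ for all continuous $f$ and all $o'$. It is therefore preserved under weak limits, as is (F3).

Disintegrating a flow gives a Markov chain $x_0,z_1,x_1,z_2,\dots$, with law $\mathbf P_x$ when started at $x$. There is a Borel set $X^\circ$ of full $Q$-measure from which the chain almost surely stays in $X^\circ$ and obeys (F2) and (F3). We only use $x\in X^\circ$.

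The chain defines a controller $\pi_x$. It draws $a$ given its memory, observes $o$, and draws the next memory given the current memory, $a$ and $o$. It halts at an *impossible* observation, meaning one with $b_tM_{a,o}\mathbf 1=0$. If $x=(b,N)$ and the system really starts in $b$, the record of $\pi_x$ has law $\mathbf P_x$.

**Lemma 2.** [Optimal stationary play] *Every flow has value at most $g$. Some $0$-flow has value $g$.*

*Proof.* By stationarity, $n$ times the value is at most $\max_bV_n(b)$. This gives the first claim. For the second, run an optimal $n$-step strategy from a state maximizing $V_n$, and average the laws of its $n$ transitions. These averages satisfy (F2) and (F3), and their two marginals differ by at most $1/n$ in total variation. Any weak limit point is a $0$-flow of value $g$. □

**Fix a $k$-flow of value $g$ with $k$ as large as possible.** Put $f_j(x)=\mathbf E_xS_j$. Along its chain, let $p_t=b_{t-1}M_{z_t}\mathbf 1$, and for $v\in E$ define
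$$v_t=\frac{vM_{z_1}\cdots M_{z_t}}{p_1\cdots p_t},\quad Z_t(v)=v_t\mathbf 1,\quad\psi_t(v)=\operatorname{dist}(v_t,\,N_t+\mathbb Rb_t),\quad\Psi_t=\max_{\|v\|\le1}\psi_t(v).$$
By (3) and (F3), both $\|v_t\|$ and $\psi_t(v)$ are supermartingales under $\mathbf P_x$. For $v\ge0$ we have $Z_t(v)=\|v_t\|$.

Suppose $\pi_x$ is run when the true state is some $\nu\in K$. On records without impossible observations, the resulting law has density $Z_t(\nu)$ with respect to $\mathbf P_x$, and the true state is $\nu_t/Z_t(\nu)$. Write $\nu=\kappa b+v'+y$ with $v'\in N$ and $\|y\|=\psi_0(\nu)$. Then
$$Z_t(\nu)=1-y\mathbf 1+y_t\mathbf 1 .$$
So the two laws are within $2\psi_0(\nu)$ in total variation, over any horizon. Applying this at time $t$, where the distance is $2\psi_t(\nu)/Z_t(\nu)$, and integrating against the density $Z_t(\nu)$ gives the following rule.

**Replacement rule.** *Run $\pi_x$ for $t$ steps from any true state. On the event that no observation was impossible and $\Psi_t\le1/n$, replace the law of the continuation by $\mathbf P_{x_t}$. This changes the expectation of any function bounded by $n$ by at most 4.*

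The next lemma is the key step. An error that is never forgotten must eventually become invisible, and then it could be added to $N$.

**Lemma 3.** [Forgetting] *There are $\delta>0$ and $m_1$ such that for all $m\ge m_1$, $x\in X^\circ$ and $v\in E$,*
$$f_m(x)\ge-\delta m\quad\Longrightarrow\quad\mathbf E_x\sqrt{\psi_m(v)}\le\tfrac12\sqrt{\psi_0(v)} .$$

*Proof.* We first note that every nonnegative supermartingale with $Y_0\le1$ satisfies
$$\frac1m\sum_{t<m}\mathbf E\min(1,|Y_{t+1}-Y_t|)\le2m^{-1/4}. \tag{4}$$
Indeed, it exceeds $L=m^{1/4}$ with probability at most $1/L$. The process $L-\min(Y_t,L)$ is a submartingale in $[0,L]$, so its squared increments have total expectation at most $L^2$. Cauchy–Schwarz gives (4).

Suppose the lemma fails. Then there are triples $(m,x,v)$ with
$$m\to\infty,\qquad f_m(x)\ge-o(m),\qquad\psi_0(v)=1,\qquad\mathbf E_x\sqrt{\psi_m(v)}>\tfrac12 .$$
Subtracting an element of $N_0+\mathbb Rb_0$, we may assume $\|v\|=1$. We drop the argument $v$ and put $w_t=\min(1,\psi_t)$. Since $\sqrt{\psi_t}$ is a supermartingale, for $t\le m$ we have
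$$\tfrac14\le\big(\mathbf E\sqrt{\psi_t}\big)^2\le\mathbf Ew_t\cdot\mathbf E\max(1,\psi_t)\le2\,\mathbf Ew_t. \tag{5}$$

Let $\bar v_t=v_t-Z_tb_t\in E_0$. This vector lies in $N_t$ exactly when $\psi_t=0$. In particular $k<\dim E_0$. If $\psi_t>0$, put $N_t^+=N_t+\mathbb R\bar v_t$. Otherwise obtain $N_t^+$ by adjoining to $N_t$ the first vector of a fixed basis of $E_0$ that lies outside $N_t$. Let $x_t^+=(b_t,N_t^+)\in X_{k+1}$. Define two measures by
$$\int\varphi\,d\Lambda_m^+=\frac1m\sum_{t<m}\mathbf E\big[w_t\,\varphi(x_t^+,z_{t+1},x_{t+1}^+)\big],\qquad\int\varphi\,d\Lambda_m^-=\frac1m\sum_{t<m}\mathbf E\big[(1-w_t)\,\varphi(x_t,z_{t+1},x_{t+1})\big].$$
Along a subsequence they have weak limits $\Lambda^+$ and $\Lambda^-$. Their masses sum to 1, and $\Lambda^+$ has mass at least $\frac18$ by (5).

Both limits satisfy (F2), because $w_t$ and $x_t^+$ are determined at time $t$. Both satisfy (F1), by summation by parts and (4) applied to $\psi_t$. Condition (F3) is immediate, except for the inclusion of subspaces under $\Lambda^+$.

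For this inclusion consider the continuous function
$$\chi(N,z,N')=\max\{\operatorname{dist}(yM_z,N'):y\in N,\ \|y\|\le1\}\in[0,1].$$
If $\psi_t>0$, a vector of $N_t^+$ with norm at most 1 has the form $v'+\alpha\bar v_t$, with $v'\in N_t$ and $|\alpha|\le1/\psi_t$. Moreover
$$\bar v_tM_{z_{t+1}}=p_{t+1}\bar v_{t+1}+p_{t+1}(Z_{t+1}-Z_t)\,b_{t+1},$$
and $\bar v_{t+1}\in N_{t+1}^+$. Hence
$$w_t\,\chi(N_t^+,z_{t+1},N_{t+1}^+)\le\min(1,|Z_{t+1}-Z_t|).$$
Since $\|v\|=1$, the process $Z_t$ is a difference of two supermartingales to which (4) applies. So $\int\chi\,d\Lambda^+=0$, which is the required inclusion.

Thus $\Lambda^+$ is a positive multiple of a $(k+1)$-flow, and $\Lambda^-$ is a nonnegative multiple of a $k$-flow. Their reward integrals sum to at least $g$, because $f_m(x)\ge-o(m)$. By Lemma 2 the $(k+1)$-flow has value $g$. This contradicts the choice of $k$. □

Put $\varepsilon=\delta/100$, and fix $m_0\ge m_1$ with $\max_bV_{m_0}(b)\le(g+\varepsilon)m_0$. The multiples of $m_0$ are called *checkpoints*. A checkpoint $t$ is *good* if $f_{m_0}(x_t)\ge-\delta m_0$. Two facts follow.

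**(a)** *If $m=Jm_0$ and $f_m(x)\ge-9\varepsilon m$, then with $\mathbf P_x$-probability at least $\frac45$, at least $J/2$ checkpoints in $[0,m)$ are good.*

Indeed, $f_m(x)\le\varepsilon m-\delta m_0\,\mathbf E_x[\#\text{bad}]$. So $\mathbf E_x[\#\text{bad}]\le J/10$, and Markov's inequality applies.

**(b)** *For every checkpoint $t$, the $\mathbf P_x$-probability that $[0,t)$ contains at least $i$ good checkpoints and yet $\Psi_t>1/n$ is at most $C2^{-i}\sqrt n$.*

Indeed, by Lemma 3 the process $2^{\#\text{good in }[0,t)}\sqrt{\psi_t(v)}$ is a supermartingale along the checkpoints. Sum over a basis of $E$, use that $\psi_t$ is a seminorm, and apply Markov's inequality.

Let $F_n(x)=\sup_{\tau\le n}\mathbf E_xS_\tau\ge0$, where $\tau$ ranges over stopping times of the chain.

**Lemma 4.** [Small excess] *For all $x\in X^\circ$ and $n\ge2$, we have $F_n(x)\le C\ln n$.*

*Proof.* Choose $m=Jm_0=O(\ln n)$ such that $8\varepsilon m\ge1$ and the bound in (b) for $i=J/2$ is at most $\frac1{20}$. Let $\mathcal M=\{\Psi_m\le1/n\}$.

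Start the system in $\mu$ and run $\pi_x$ for $m$ steps. If no observation was impossible and $\mathcal M$ holds, continue with the optimal stopping rule for $F_n(x_m)$. Otherwise stop. We have $Z_m(\mu)\ge c$ because $\mu\ge cb_0$. By the replacement rule, the expected excess is at least $-m+c\,\mathbf E_x[F_n(x_m);\mathcal M]-4$. Lemma 1 now gives
$$\mathbf E_x[F_n(x_m);\mathcal M]\le C\ln n\qquad\text{for all }x\in X^\circ. \tag{6}$$

Let $F^*=\sup_xF_n(x)\le n$. We may assume $F^*\ge(m+1)/\varepsilon$. Choose $x$ and $\tau\le n$ with $\mathbf E_xS_\tau\ge F^*-1$. Then
$$F^*-1\le\mathbf E_xS_{\tau\wedge m}+\mathbf E_x[F_n(x_m);\tau>m]. \tag{7}$$
This implies $\mathbf E_xS_{\tau\wedge m}\ge-1$ and $\mathbf P_x(\tau\le m)\le(m+1)/F^*\le\varepsilon$. Therefore $f_m(x)\ge-1-\varepsilon m\ge-9\varepsilon m$. By (a) and (b), $\mathbf P_x(\mathcal M)\ge\frac34$. Inserting (6) into (7) yields
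$$F^*-1\le m+C\ln n+F^*/4 ,$$
which proves the lemma. □

**Theorem 5.** [Certificates exist] *Consider a communicating system and $n\ge2$.*

*(i) There is a controller with $|\mathbf ES_j|\le C\ln^2n$ for all $j\le n$, all initial states and all initial contents of its memory. In particular $V_n(b)/n\to g$ for every $b\in K$.*

*(ii) There is a nonempty set $Y$ of linear functionals on $E$, of norm at most $C\ln^2n$, such that each $h\in Y$ has a distribution $\pi_h$ and successors $h_{a,o}\in Y$ with*
$$\Big\|h+g\mathbf 1-\sum_a\pi_h(a)\sum_oM_{a,o}\big(r(o)\mathbf 1+h_{a,o}\big)\Big\|\le\frac{C\ln^2n}n. \tag{8}$$

*Proof.* We may assume that $n$ is large. Let $U=\sup_xF_{n^4}(x)$, which is $O(\ln n)$ by Lemma 4.

*Step 1: typical memories.* For $0\le i<n^3$ consider the function
$$F_{(i+1)n}(x)-f_n(x)-\mathbf E_xF_{in}(x_n).$$
It is nonnegative, and it is at least $-f_n(x)-U$. Since $Q$ is stationary and $\int f_n\,dQ=0$, the $Q$-integrals of these functions telescope to a total of at most $U$. Hence $\int(-f_n-U)^+dQ\le U/n^3$. The set $\mathcal G=\{f_n\ge-U-1\}$ therefore has $Q(\mathcal G)\ge1-n^{-2}$.

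For $x\in\mathcal G$ and $\tau\le n$, the identity $\mathbf E_xS_\tau=f_n(x)-\mathbf E_xf_{n-\tau}(x_\tau)$ gives
$$-2U-1\le\mathbf E_xS_\tau\le U. \tag{9}$$

*Step 2: frames.* Choose $m=Jm_0=O(\ln n)$ such that $9\varepsilon m\ge2U+1$ and the bound in (b) for $i=J/2$ is at most $n^{-2}$. A *frame* consists of $J'=\lceil2\log_5n\rceil$ windows of length $m$. Its length is $L=O(\ln^2n)$. A frame *passes* if, counting time from its start, $\Psi_L\le1/n$ and $x_L\in\mathcal G$.

By (9) and (a), a window starting in $\mathcal G$ contains at least $J/2$ good checkpoints with conditional probability at least $\frac45$. Together with (b), this shows that a frame of the stationary chain fails with probability at most
$$(J'+1)n^{-2}+5^{-J'}+n^{-2}\le\frac1{2n}.$$

*Step 3: the controller.* Fix $j_0$ such that every $j_0$-shuffle ends in a state $\nu$ with $\nu\ge cb$ for all $b\in K$. A *restart* performs such a shuffle, draws $x\sim Q$, and then runs $\pi_x$ frame after frame. The controller restarts after an impossible observation and after a frame that does not pass. Its memory is either the number of remaining shuffle steps or the record of the current frame.

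Start from any state and any memory, and let $\sigma$ be the time of the next restart. Within $j_0+1+2L$ steps, either $\sigma$ occurs or a complete new frame has been played and has passed. In the latter case, the replacement rule and (9) bound the expected excess from then until $\sigma\wedge j$. Thus for $j\le n$,
$$|\mathbf ES_{\sigma\wedge j}|\le D:=j_0+2L+2U+6.$$

Let $D_0\le n$ be the supremum of $|\mathbf ES_j|$ over all states and all $j\le n$, when the controller begins with a restart. After the shuffle, the law of the record dominates $c$ times that of the stationary chain. So the next $n$ frames all pass with probability at least $c/2$. It follows that
$$D_0\le D+(1-c/2)D_0,$$
so $D_0\le2D/c$. From an arbitrary memory we get $|\mathbf ES_j|\le D+D_0$. This proves (i).

*Step 4: the certificate.* For a memory content $y$, write the expected $j$-step excess from state $b$ as $b\,\alpha_j(y)$. The functionals $\alpha_j(y)$ have norm $O(\ln^2n)$ for $j\le n$. If $\pi(\cdot\mid y)$ is the action rule and $y'$ is the next memory, then
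$$\alpha_{j+1}(y)+g\mathbf 1=\sum_a\pi(a\mid y)\sum_oM_{a,o}\big(r(o)\mathbf 1+\mathbf E[\alpha_j(y')\mid y,a,o]\big).$$
Put $h(y)=\frac1n\sum_{j=0}^{n-1}\alpha_j(y)$, and let $Y$ be the closed convex hull of all $h(y)$. Averaging the recursion shows that $h(y)$ satisfies (8) with successors in $Y$ and error $\|\alpha_n(y)\|/n$.

The set of functionals that satisfy (8) with successors in $Y$ is closed, by compactness. It is also convex. For a mixture $\sum_it_ih^i$, use the distribution $\sum_it_i\pi_{h^i}$, and average the successors $h^i_{a,o}$ with weights proportional to $t_i\pi_{h^i}(a)$. So this set contains $Y$. □

## 4 Analysis of the master algorithm

Now let $p$ be any environment of finite rank $d$. For the first $t$ steps of an epoch we establish the chain
$$t\,g_*\ \le\ t\,g\ \lesssim\ \text{sum of the certified gains}\ \lesssim\ \text{reward},$$
where $g$ is the gain of a communicating part of the environment.

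We first represent $p$ by a system. Let $E$ be the row space of the Hankel matrix, regarded as a space of functions on words. Put $(fM_z)(v)=f(zv)$ and $f\mathbf 1=f(\emptyset)$. The state after a history $w$ is the function $v\mapsto p(wv)/p(w)$. Let $K$ be the closed convex hull of these *history states*. It is compact, because $E$ has finite dimension and the functions take values in $[0,1]$.

**Lemma 6.** [$g_*\le g$] *There are finitely many communicating systems $K_i\subset K$, with the same maps $M_z$, invariant states $\mu_i$ and gains $g_i\ge g_*$, that have the following property. Suppose any history is followed by an $\ell$-shuffle and then by a freshly started strategy. Then every event $\mathcal E$ about the run of this strategy has probability at most $C\sum_i\mathbf P_{\mu_i}(\mathcal E)+Ce^{-c\ell}$.*

*Proof.* The invariant states form a compact convex set. Take a point in its relative interior and write it as a convex combination of extreme points $\mu_i$ of that set. Then every invariant state is at most $C\sum_i\mu_i$. The shuffle ends within $Ce^{-c\ell}$ of an invariant state, which gives the probability bound.

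Let $K_i=\{b\in K:b\le t\mu_i\text{ for some }t\}$. This is the smallest face of $K$ containing $\mu_i$. So it is compact and has $\mu_i$ in its relative interior. Its cone is preserved by each $M_z$, since $\mu_iM_z\le|A|\mu_i$. If $K_i$ contained another invariant state $\nu$, then $\mu_i\pm t(\mu_i-\nu)$ would be invariant states for small $t$, contradicting extremality. Hence $K_i$ is communicating.

Finally, $\mu_i$ is a convex combination of limits of history states. Any such limit $b$ with positive weight lies in $K_i$. By Theorem 5(i), $V_n(b)/n\to g_i$. The function $\limsup_nV_n/n$ is Lipschitz on $K$ and at least $g_*$ on history states. Thus $g_i\ge g_*$. □

In the next three lemmas we fix one of these systems, with invariant state $\mu$ and gain $g$. We start line 2 of Fig. 1 in state $\mu$, let the algorithm run for $\ell^2$ steps, and assume that $\lambda$ is large.

We use Freedman's inequality [11] in the following form. If a martingale has $n$ increments bounded by $a$, each with conditional variance at most $\sigma^2$, then it deviates by more than $2(\sigma\sqrt{nL}+aL)$ with probability at most $2e^{-L}$. We always take $L=20\lambda$.

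Let $y(w)=|A|^{-|w|}\mu M_w\mathbf 1$, and let $s\le d$ be the dimension of $E'=\operatorname{span}\{\mu M_u\}$. Define $H$ and $H_z$ as in (1), with $y$ in place of $\hat y$. Let $(\mathcal U,\mathcal V)$ be the earliest basis of size $s$ for which $H$ is invertible. It exists because $(y(uv))_{u,v}$ has rank $s$ and its column at the empty word is nonzero.

The map $f\mapsto(|A|^{-|v|}f(v))_{v\in\mathcal V}$ is an isomorphism from $E'$ to $\mathbb R^s$. In these coordinates $\mathbf 1$ becomes $e$, and $M_z$ becomes $\theta_z^*=|A|H^{-1}H_z$. A state becomes a vector $\beta\in[0,1]^s$, which is the expected result of a probe made in that state. Let $\theta^\circ$ be a grid model with $\|\theta^\circ-\theta^*\|_\infty\le\ell^{-2}$.

**Lemma 7.** [$g\lesssim\gamma$] *With probability at least $1-\ell^{-10}$, line 3 selects $(\mathcal U,\mathcal V)$, and both $\theta^*$ and $\theta^\circ$ lie within $\ell^{-1/2}$ of $\hat\theta$. On this event, every phase begun with $\theta^\circ\in\Theta$ has $\gamma\ge g-\ell^{-2}$.*

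*Proof.* Put $n_0=\lambda^2\ell$, and let $b_t$ be the true state during line 2. We have
$$\sum_{t<n_0}(b_t-\mu)(I-P)=b_0-b_{n_0}+\sum_{t<n_0}(b_{t+1}-b_tP).$$
The last sum is a martingale with bounded increments. The map $I-P$ is invertible on the space $E_0$ of our communicating system, because the powers of $\frac{I+P}2$ tend to zero there. Hence $\|\sum_t(b_t-\mu)\|\le C\sqrt{n_0\lambda}$, except with probability $C\ell^{-20}$.

The indicator that $w$ begins after time $t$ has conditional mean $|A|^{-|w|}b_tM_w\mathbf 1$. The centered indicators split into $|w|$ martingales according to $t$ modulo $|w|$. Only polynomially many words in $\lambda$ are used in line 3. So with probability at least $1-\ell^{-10}$, all of them satisfy
$$|\hat y(w)-y(w)|\le\frac{C(1+|w|)}{\sqrt{\lambda\ell}} .$$
For a basis of size $j\le\sqrt\lambda$, the error in the determinant is at most $j\cdot j!$ times the largest entry error. This is $2^{-\lambda/2+o(\lambda)}$. Thus all singular bases are rejected, and $(\mathcal U,\mathcal V)$ is selected. For this fixed basis we obtain $\|\hat\theta-\theta^*\|_\infty\le C/\sqrt{\lambda\ell}$, which proves the first claim.

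Apply Theorem 5(ii) with $n=\ell^2$, and restrict the functionals to the invariant subspace $E'$. This gives a certificate for $(\theta^*,g)$ with bound $O(\lambda^2)$ and tolerance $O(\lambda^2/\ell^2)$. Round the model, the gain and all vectors to the grid. For each rounded vector choose one preimage, and round its action distribution and successors. The tolerance remains $O(\lambda^2/\ell^2)\le1/\ell$, and the bound remains below $B=\lambda^3$. □

Assume the event of Lemma 7. Within a phase, let $\beta_i$ be the true state before move $i$. Define the linear functional
$$D_n(\Delta)=\sum_{i\le n}\beta_i\,\Gamma(\Delta,h_i)$$
on models $\Delta$. Each term is at most $2qB\|\Delta\|_\infty$ in absolute value. Since $n\le\ell^2$,
$$|D_n(\Delta)|\le\omega_n\qquad\text{whenever }\|\Delta\|_\infty\le\ell^{-2}. \tag{10}$$

The next lemma shows that $\hat D_n$ estimates this functional. As in doubly robust estimation [8], the large importance weight $\ell$ multiplies only a small correction.

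**Lemma 8.** [$\hat D\approx D$] *If $c_0$ is a large enough absolute constant, then with probability at least $1-\ell^{-10}$ we have*
$$|\hat D_n(\theta')-D_n(\theta'-\theta^*)|\le\omega_n$$
*for all phases, all $n$ and all $\theta'\in\Theta$.*

*Proof.* Let $\theta$ be the model of the phase, and put
$$W_i=\gamma-\rho_i+\beta_ih_i-\beta_{i+1}h_{i+1}-\beta_i\Gamma(\theta-\theta^*,h_i).$$
Then $|W_i|\le5qB$. If move $i$ is not a probe, the conditional mean of $\rho_i+\beta_{i+1}h_{i+1}$ is $\beta_i\Gamma(\theta^*,h_i)$. The conditional mean of $W_i$ is then
$$\beta_i\big(h_i+\gamma e-\Gamma(\theta,h_i)\big),$$
which is at most $s/\ell$ in absolute value by (2). A probe has probability $1/\ell$. So $|\mathbf E[W_i\mid\text{past}]|\le6qB/\ell$.

The terms $\beta_ih_i$ telescope, and $n/\ell\le\sqrt n$. Freedman's inequality therefore gives
$$|G_n-D_n(\theta-\theta^*)|\le\omega_n/2 .$$

Next let $\Delta$ be one of the $q$ unit models. The variables
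$$\big(\ell\,1_{\text{probe at }i}\,\hat\beta_i-\beta_i\big)\,\Gamma(\Delta,h_i)$$
are martingale differences, bounded by $4B\ell$, with conditional variance at most $4B^2\ell$. So their sum is at most an absolute constant times $B(\sqrt{n\ell\lambda}+\ell\lambda)$ in absolute value. Each of the $q$ entries of $\theta'-\theta$ is at most $2\ell^{-1/2}$ in absolute value. By linearity,
$$|\hat D_n(\theta')-G_n-D_n(\theta'-\theta)|\le\omega_n/2 .$$
Add the two bounds. A union bound over at most $\ell^2$ phases, $\ell^2$ values of $n$ and $q+1$ martingales completes the proof. □

The final step follows the elimination argument for low Bellman rank [15], with the determinant potential of [4].

**Lemma 9.** [$\sum\gamma\lesssim$ reward] *With probability at least $1-3\ell^{-10}$, for every $t\le\ell^2$ the first $t$ steps earn at least $tg-C\lambda^4\ell$.*

*Proof.* Assume the events of Lemmas 7 and 8. Assume also that there are at most $2\ell$ probes, which fails with probability at most $e^{-\ell/3}$. By (10) we have $|\hat D_n(\theta^\circ)|\le2\omega_n$. So $\theta^\circ$ is never deleted, and every phase has $\gamma\ge g-\ell^{-2}$.

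Let $\theta_1,\dots,\theta_J$ be the models of the completed phases. For $1\le j\le J+1$, let $\mathcal A_j\subset\mathbb R^q$ consist of the vectors $\theta_i-\theta^*$ with $i\ge j$, together with the unit vectors multiplied by $\ell^{-2}$. Let $\Phi_j$ be the largest absolute determinant of $q$ vectors from $\mathcal A_j$. Then $\Phi_{J+1}=\ell^{-2q}$ and $\Phi_1\le q!$.

Consider $D_n$ at the end of phase $j$. The stopping rule gives $D_n(\theta_j-\theta^*)\ge6q\omega_n$. The deletion rule and (10) give $|D_n|\le3\omega_n$ on $\mathcal A_{j+1}$. Expand $\theta_j-\theta^*$ in $q$ vectors attaining $\Phi_{j+1}$. Some coefficient must have absolute value at least 2. Exchanging the corresponding vector for $\theta_j-\theta^*$ shows $\Phi_j\ge2\Phi_{j+1}$. Hence $J=O(\lambda)$.

At all times within a phase, $G_n\le7q\omega_n+1$. There are $O(\lambda)$ phases and at most $\ell^2$ moves. By Cauchy–Schwarz, the total shortfall of the moves against $g$ is at most
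$$1+CB\big(\sqrt{\lambda\cdot\ell^2\cdot\lambda}+\lambda^2\sqrt\ell\big)=O(\lambda^4\ell).$$
Line 2 costs $O(\lambda^2\ell)$, and the additional steps of the probes cost $O(\ell)$. □

We now combine the lemmas.

**Theorem 10.** [CaP in environments of finite rank] *For every environment of finite rank $d$ there is a constant $C$ such that for all $T\ge2$,*
$$R_T\le C\sqrt T\,\ln^4T\qquad\text{with probability at least }1-T^{-2}.$$
*Consequently the regret is at most $O(\sqrt T\ln^4T)$ both in expectation and almost surely. Almost surely, for all large $T$, the first $T$ steps take computation time $T^{O(d^2|A||O|)}$.*

*Proof.* The shuffle in line 1 costs at most $\ell+1$. By Lemmas 6 and 9, for large $\lambda$ every initial part of epoch $\lambda$ has regret at most $C\lambda^4\ell$, except with probability $C\ell^{-10}$.

The epochs with $\ell<T^{1/4}$ have total length $O(\sqrt T)$. The others have total failure probability $O(T^{-5/2})$. Every epoch begun by time $T$ has $\ell^2\le4T$. Summing the bounds proves the claim for large $T$, and enlarging $C$ covers the remaining $T$. The bound in expectation follows from $R_T\le T$. The almost sure bound follows from the Borel–Cantelli lemma.

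By Lemmas 6 and 7 and Borel–Cantelli, almost surely the selected basis has size at most $d$ in all but finitely many epochs. There are then $\ell^{O(q)}$ pairs $(\theta,\gamma)$. For each pair, start with all grid vectors in $[-B,B]^s$, and repeatedly remove those for which (2) cannot be met using the remaining vectors. A certificate exists exactly when something remains. Exhaustive search does this in time $\ell^{O(q)}$. □

## 5 Reactive environments and the limits of universal learning

A POMDP with $S$ hidden states has rank at most $S$. This includes repeated games against stochastic finite automata, such as tit for tat. An environment whose actions apply quantum instruments to a $D$-dimensional memory has rank at most $D^2$. A $d$-dimensional linear predictive state representation has rank at most $d$.

If random play in one of these representations has a unique invariant state, and this state is interior, then the environment is forgiving by Theorem 5(i). For a POMDP this says only that every hidden state can be reached from every other.

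**Corollary 11.** *In every forgiving environment of finite rank, the average reward of CaP is at least the optimal long-run average reward minus $O(T^{-1/2}\ln^4T)$, in expectation and almost surely.*

This is a universal rate in the sense of [6]: the environment is fixed before $T$ grows. A matching lower bound must therefore hold in a single environment for infinitely many $T$, as in [3].

**Proposition 12.** [The exponent $\frac12$ is optimal] *For every agent and every sequence $\varepsilon_T\to0$, there is a forgiving POMDP with two states, two actions and four observations in which $\mathbf ER_T\ge\varepsilon_T\sqrt T$ for infinitely many $T$.*

*Proof.* The hidden state is a bit $X$, initially 0. In each step one of three events is shown, each with probability $\frac13$: the digit 0, the digit 1, or a payout. A digit has reward 0 and overwrites $X$ with probability $\frac12$. At a payout, the action *keep* pays $X$ and the action *swap* pays an independent Bernoulli($\vartheta$) bit. The payment is observed, and $X$ is reset to 0.

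The conditional probability $\xi_t$ of $X=1$ moves to $(\xi_t+i)/2$ after digit $i$, and to 0 after a payout. Its law depends neither on the actions nor on $\vartheta$. So the environment is forgiving, and *keep* is optimal when $\xi_t\ge\vartheta$. Because $\xi_t$ regenerates with probability $\frac13$ in each step,
$$\mathbf ER_T\ge\frac13\sum_{t\le T}\mathbf E\big[|\xi_t-\vartheta|;\ \text{wrong action at }t\big]-1 .$$

Let $I\subset[\frac14,\frac34]$ be a closed interval of positive length. Choose a dyadic number $\xi$ with $j$ binary digits in its interior. Then $\mathbf P(\xi_t=\xi)\ge3^{-j-1}$ for $t>j+1$. For large $T$, put $\vartheta_\pm=\xi\pm1/(10\sqrt T)$.

Condition on all digits and payout times. The laws of the first $T$ steps under $\vartheta_+$ and $\vartheta_-$ have relative entropy at most $\frac{16}3T(\vartheta_+-\vartheta_-)^2<\frac14$. By Pinsker's inequality their total variation distance is below $\frac12$. So whenever $\xi_t=\xi$, the two probabilities of a wrong action sum to at least $\frac12$. One of the two environments therefore has expected regret at least $c_j\sqrt T-1$, with $c_j>0$. For large $T$ this exceeds $\varepsilon_T\sqrt T$.

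For fixed $T$, the expected regret is continuous in $\vartheta$. The inequality thus persists on a closed subinterval of $I$ of positive length. Repeat the construction inside it with a larger $T$, and take $\vartheta$ in the intersection of the nested intervals. □

One might hope for a constant that depends only on the rank and on how much the starting point matters. The next result rules this out, even at the level of exponents. The construction uses rotations, as do quantum finite automata [2].

**Theorem 13.** [No uniform rate] *Let $k\ge1$ and $T\ge1$. For every agent there is a forgiving environment of rank at most $4k$, with three actions and two observations, such that $|V_n(w)-V_n(w')|\le3$ for all $n$ and all histories $w,w'$, and*
$$\mathbf ER_T\ge\frac{T^{1-6/k}}{1000\,k^2}-1 .$$

*Proof.* Put $m=\lceil4T^{2/k}\rceil$. The environment is a lock with $k$ stages and a key $(j_1,\dots,j_k)\in\{0,\dots,m-1\}^k$. At stage $i$ it is either *open*, or *closed* with an angle $\phi$. It starts closed at stage 1 with angle 0. The actions are as follows.

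- *Turn* adds $\pi/m$ to the angle.
- *Check* returns the lock to the start with probability $\sin^2(\phi-\pi j_i/m)$. Otherwise it sets the angle to 0 and opens the stage with probability $m^{-2}$.
- *Next* moves from an open stage $i<k$ to stage $i+1$, closed with angle 0. From the open stage $k$ it pays 1 and returns to the start. From a closed stage it returns to the start.

*Turn* and *check* do not affect an open stage. Only the reward is observed. Represent a closed stage by $(1,\cos2\phi,\sin2\phi)$ and an open stage by one further coordinate. The dynamics are then linear, so the rank is at most $4k$.

Playing *next* twice leads to the start, and so does every reward. Hence $V_n(\emptyset)-2\le V_n(w)\le V_n(\emptyset)+1$ for all histories $w$.

An agent that knows the key can make $km^2$ correctly aligned checks per stage. Such an attempt succeeds with probability at least $1-ke^{-k}\ge\frac12$. Including the return to the start, it takes at most $4k^2m^3$ steps. Therefore
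$$g_*\ge\frac1{8k^2m^3}\ge\frac{T^{-6/k}}{1000\,k^2}.$$

Now draw the key uniformly and fix the agent's randomness. Until the first reward, the agent plays a fixed action sequence. Suppose the lock enters stage $i$ at a given time. The angles $\phi_1,\phi_2,\dots$ at the following checks are fixed multiples of $\pi/m$. By the inequality of arithmetic and geometric means, and since $\cos^2\phi\le e^{-\phi^2}$ for $|\phi|\le\pi/2$,
$$\mathbf E_{j_i}\prod_{l\le n}\cos^2\Big(\phi_l-\frac{\pi j_i}m\Big)\le\frac1m\sum_{j=0}^{m-1}\cos^{2n}\frac{\pi j}m\le\frac1m+\frac1{\sqrt n}.$$
So the stage opens before the next return to the start with probability at most
$$\sum_{n\ge1}m^{-2}(1-m^{-2})^{n-1}\Big(\frac1m+\frac1{\sqrt n}\Big)\le\frac4m .$$

Consider a lock started afresh at a given time. Before its first return, its entry time into stage $i$ is independent of $j_i$. So it passes all stages with probability at most $(4/m)^k$. By the Markov property and a union bound over the last starting time, some reward occurs by time $T$ with probability at most $T(4/m)^k\le1/T$. Hence for some key the expected total reward is at most 1. □

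## 6 Discussion

**Exploration and exploitation.** Poland and Hutter [19] doubted that there is a universally optimal balance between the two. For environments of finite rank, and at the level of rates, one schedule serves for all. It takes about $\sqrt T$ random steps, and it spends the remaining time on the best certificate not yet refuted. By Proposition 12, no other schedule guarantees a smaller exponent on the whole class.

**Actual learning speed.** The constant in Theorem 10 comes partly from a compactness argument and is not explicit. By Theorem 13 it cannot be bounded in terms of rank and bias span. The bounds in [21, 22] have explicit constants on their smaller classes, and in this respect they are stronger. We do not know the smallest possible power of $\ln T$, or whether the exponent of the running time can be made independent of the rank.

**Scope.** We measure regret against $Tg_*$, as is usual for average rewards, and not against the finite-horizon optimum. Outside the class of finite rank we give no guarantee, whereas the algorithm of [19] retains its weaker one. Our argument also needs rewards to be observed: this is why state errors that never affect the observations can be ignored. With hidden rewards, finite-memory strategies remain nearly optimal in POMDPs [7], but approximating the optimal gain of a general known POMDP is undecidable [18].
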